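# UNIVERSAL MASKS FOR EXACT GROUP RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recovery guarantees for finite group tables either fix the target before sampling or let a teacher who knows the target choose the observations. We ask how many cells a single observation mask needs in order to recover every group of order $n$ under every labeling of its elements. For powers of two, the answer is $\Theta\big(n(\log n/\log\log n)^2\big)$. The upper bound holds for all $n$. On one random mask of this size, every global minimizer of the HyperCube objective recovers every group isotope, and so does a polynomial-time combinatorial decoder. The lower bound holds for every decoder, even one that is told the group is cyclic. The cost comes from the last few entries: $\mathcal O(n\log n\log\log n)$ cells recover 99% of every table. It also depends on the arithmetic of $n$, since $3n-2$ cells suffice at prime orders.

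## 1 INTRODUCTION AND MOTIVATION

A partially observed group table can be completed by fitting matrices to its entries. Anonymous (2027) proves two guarantees of this kind for the HyperCube factorization. A teacher who knows the group can select a scaffold of about $3n$ cells together with relator traces. Without a teacher, $\mathcal O(n^{3/2}\sqrt{\log n})$ uniformly random cells recover any one fixed table with high probability.

That work presents its conditions as an algebraic counterpart of restricted isometry. Restricted isometry, however, is a property of the measurements alone, so one measurement operator serves all signals. Scaffolds and comparison graphs depend on the target. This suggests a question: *how small can a mask be if it must work for all targets at once?*

Neither existing design gives a subquadratic answer. A uniformly random mask fails on some target until it contains almost the whole table. Full rows and columns fail because their labels may all lie in a subgroup. A universal mask must escape subgroups of every size, wherever the labeling puts them. We determine the cost of doing so up to a constant factor.

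### 1.1 Summary of results

- **Universal Recovery:** One mask with $\mathcal O(n(\log n/\log\log n)^2)$ cells recovers all group isotopes of order $n$, at every global minimizer and by a polynomial-time decoder (Theorem 8).
- **Matching Lower Bound:** Let $G$ be any abelian group of order $n=2^r$. On any mask smaller by a suitable constant factor, two different group laws isomorphic to $G$ agree (Theorem 9).
- **Approximate Recovery:** One mask with $\mathcal O(\varepsilon^{-1}n\log n\log\log n)$ cells recovers all but an $\varepsilon$-fraction of every table (Theorem 5).

## 2 RELATED WORK

**Operator-Valued Factorization.** Huh (2025) introduced the model, and Huh et al. (2025) characterized its minimizers on complete tables. From Anonymous (2027) we use the local locking theorem and the idea of comparing two observations that share a column. Our mask is nonuniform, and we make no claim about the threshold for a fixed target under uniform sampling.

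**Reconstructing Group Tables.** Zumbrägel et al. (2008) recover abelian tables with $n$ adaptive queries. Balister et al. (2026) recover all group tables with $(1+o(1))n$ adaptive queries. They also show that about $\frac13 n\log n$ random cells determine a fixed table, with no claim about running time. Theorem 9 shows that the nonadaptive worst case costs strictly more than either model. Their proof rules out sets that no query meets exactly once, and we study the same obstruction with the labeling chosen after the mask. Chernev & Chernev (2026) study fillings that fix only the isomorphism type, and mention a universal version as future work. We know of no earlier determination of the nonadaptive cost for labeled tables.

**Proof Techniques.** Our decoder is a form of the classical quadrangle criterion (see Vojtěchovský, 2007). Its analysis uses mistake bounds (Littlestone, 1989), majority self-correction (Blum et al., 1993), sampling of convolutions (Croot & Sisask, 2010), and min-wise hashing (Broder, 1997). The rate $n(\log n/\log\log n)^2$ also governs depth-two encoders of good codes (Gál et al., 2013). We borrow the decomposition into polylogarithmically spaced scales from that work and from Radhakrishnan & Ta-Shma (2000), but use none of their theorems.

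## 3 PROBLEM SETTING

### 3.1 Targets and masks

Logarithms are natural, $\ell=\log n$, and $n$ is sufficiently large. A *mask* is a set of cells $S\subseteq[n]^2$. A *target* is a group isotope on $[n]$, that is, an operation $i\circ j=\chi(\phi(i)\psi(j))$ with $\phi,\psi,\chi^{-1}$ bijections onto a group.

We may assume that $\phi(1)$ and $\psi(1)$ are the identity, by absorbing a left and a right translation into $\chi$. Transporting the group law through $\chi$ then gives a group $G$ on the output symbols with

$$i\circ j=\alpha_i\beta_j,\qquad \alpha_i:=i\circ1,\quad \beta_j:=1\circ j,\quad \alpha_1=\beta_1=e. \tag{1}$$

We also refer to the cell $(i,j)$ by its labels $(\alpha_i,\beta_j)$.

There are $\exp(\mathcal O(\ell^3))$ isomorphism types of groups of order $n$ (Pyber, 1993). In counting arguments we fix one representative of each. Up to renaming outputs, there are thus at most $\exp(3n\ell)$ targets.

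### 3.2 Factorization model and local locking

HyperCube predicts $T_{ijc}=\frac1n\operatorname{Tr}(A_iB_jC_c)$ from complex $n\times n$ slices. For $\lambda>0$ it minimizes

$$\sum_{(i,j)\in S}\Big[\sum_c\big|T_{ijc}-\mathbf 1_{\{i\circ j=c\}}\big|^2+\frac\lambda n\big(\|A_iB_j\|_F^2+\|B_jC_{i\circ j}\|_F^2+\|C_{i\circ j}A_i\|_F^2\big)\Big]. \tag{2}$$

Let $s_\lambda$ be the positive root of $s^3+2\lambda s=1$.

**Theorem 1** (Local locking; Anonymous, 2027, Theorem 4 and Appendices A.4 and D)**.** *For every target and mask, the regular representation scaled by $s_\lambda$ minimizes (2). Suppose that every row, column and output symbol occurs in $S$. Then every global minimizer, after its slices are divided by $s_\lambda$, has unitary slices and satisfies $A_iB_jC_{i\circ j}=I$ and $T_{ijc}=\mathbf 1_{\{i\circ j=c\}}$ for all $(i,j)\in S$ and all $c$.*

A minimizer *recovers* the cell $(i,j)$ if $T_{ijc}=s_\lambda^3\mathbf 1_{\{i\circ j=c\}}$ for all $c$. A mask is **universal** if, for every target and every $\lambda>0$, every global minimizer recovers every cell.

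## 4 IDENTIFIABILITY AND SAMPLE COMPLEXITY

### 4.1 Parallelogram closure

A family of $2\times2$ arrays of symbols defines two relations on ordered pairs. One relates the top row of each array to its bottom row, and the other relates the left column to the right column. Call the family *closed* if both are equivalence relations.

For any map $D$ from symbols to a group, the arrays $\left(\begin{smallmatrix}x&y\\z&w\end{smallmatrix}\right)$ satisfying

$$D_x^{-1}D_y=D_z^{-1}D_w,\qquad\text{equivalently}\qquad D_zD_x^{-1}=D_wD_y^{-1}, \tag{3}$$

form a closed family. When $D$ is the identity map of $G$, we call these arrays *parallelograms*.

Suppose $S$ contains the first row and column. Its **closure** $\mathcal P$ is the smallest closed family containing $\left(\begin{smallmatrix}e&\beta_j\\ \alpha_i&i\circ j\end{smallmatrix}\right)$ for all $(i,j)\in S$. It consists of parallelograms. It is computable from the observations in polynomial time, by repeatedly applying reflexivity, symmetry and transitivity inside $[n]^4$.

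A cell $(a,b)$ is **known** if $\left(\begin{smallmatrix}e&b\\a&ab\end{smallmatrix}\right)\in\mathcal P$. The *closure decoder* reads the product off this array.

**Lemma 2** (Known cells are recovered)**.** *If $S$ contains the first row and column, every global minimizer of (2) recovers every known cell.*

*Proof.* Normalize as in Theorem 1 and put $D_c=C_c^\dagger$. Locking on the first row and column gives, for all $i,j$,

$$D_{\alpha_i}D_e^{-1}D_{\beta_j}=(A_iB_1)(A_1B_1)^{-1}(A_1B_j)=A_iB_j.$$

So the observed arrays satisfy (3), and hence so does all of $\mathcal P$. For a known cell $(i,j)$, choose $i'$ with $i'\circ1=i\circ j$. Then $A_iB_j=D_{i\circ j}=A_{i'}B_1$, so the predictions at $(i,j)$ equal those at the observed cell $(i',1)$. □

For $b,g\in G$, the closure defines equivalence relations $\sim_b$ and $\approx_g$ on $G$ by

$$x\sim_b gx\iff\begin{pmatrix}x&xb\\gx&gxb\end{pmatrix}\in\mathcal P\iff x\approx_g xb. \tag{4}$$

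The cell $(a,b)$ is known exactly when $e\sim_b a$, or equivalently $e\approx_a b$.

**Prime orders.** If $n$ is prime, the first row and first two columns form a universal mask of size $3n-2$. Indeed, $\sim_{\beta_2}$ has one class, so $x\approx_g x\beta_2$ for all $x,g$. Since $\beta_2$ generates $G$, each $\approx_g$ has one class.

### 4.2 Why full columns and uniform sampling do not suffice

For even $n\ge4$, write the elements of $\mathbb Z_n$ as $2a+t$ with $t\in\{0,1\}$. Addition agrees with that of $\mathbb Z_{n/2}\times\mathbb Z_2$ unless both summands are odd. Thus $n/2$ full rows together with $n/2$ full columns are not universal.

**Proposition 3** (Uniform masks are not universal)**.** *If $p\le1-2\ell/n$, a Bernoulli-$p$ mask is universal with probability $o(1)$.*

*Proof.* With probability $1-o(1)$, the unobserved cells contain a perfect matching $\{(i,\tau(i))\}$ (Erdős & Rényi, 1964). For the target $i\circ j=\tau(i)-j \bmod n$, the output $0$ is never observed. Replacing $C_0$ by zero in the scaled regular representation leaves (2) unchanged and destroys recovery. □

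### 4.3 Growth from the first row and column

Say that *scale $k$ is $\varepsilon$-known* if each of the strips $[n]\times[k]$ and $[k]\times[n]$ has at most $\varepsilon nk$ unknown cells. *Sampling scale $k$ with $M$ draws* means adding $M$ independent uniform cells from each strip.

**Lemma 4** (Squaring the scale)**.** *Let $0<\varepsilon\le1/200$, $k\le\min(n,2h^2)$ and $M\ge36n/\varepsilon$. Fix a target, and a mask containing the first row and column for which scale $h$ is $\varepsilon$-known. After sampling scale $k$ with $M$ draws, scale $k$ is $\varepsilon$-known with probability at least $1-2\exp(-\varepsilon M/16)$.*

*Proof sketch.* Known rows make the $\sim$-classes large, so one observation reveals many cells of its column. Known columns leave few $\approx$-classes, and each informative observation merges many of them. Only $\mathcal O(n)$ observations can therefore be informative (Appendix A).

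The failure probability is small enough for a union bound over all targets.

**Theorem 5** (Universal approximate recovery)**.** *For $0<\varepsilon\le1/200$, there is a mask with $\mathcal O(\varepsilon^{-1}n\log n\log\log n)$ cells on which every target has at least $(1-\varepsilon)n^2$ known cells.*

*Proof.* Start with the first row and column, so that scale $k_0=1$ is $\varepsilon$-known. Sample the scales $k_{t+1}=\min(n,2k_t^2)$ with $\lceil64n\ell/\varepsilon\rceil$ draws each, reaching $n$ in $\mathcal O(\log\ell)$ steps. Each step fails for a given target with probability at most $2\exp(-4n\ell)$, and there are at most $\exp(3n\ell)$ targets. □

### 4.4 Exact universal recovery

A cell $(a,b)$ **exposes** a set $Z\subseteq G$ if exactly one of the three entries $a,b,ab$ lies in $Z$.

**Lemma 6** (The exceptional set)**.** *If at most $n^2/200$ cells are unknown, there is a set $Z\subseteq G$ with $|Z|\le n/25$ such that no known cell exposes $Z$, and all cells are known if $Z=\emptyset$.*

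The proof is in Appendix B. It remains to expose every possible exceptional set. Put

$$W=2^{\lceil\sqrt\ell\rceil},\qquad L=\lceil\ell^{0.1}\rceil,\qquad M=\lceil n\ell^{1.3}\rceil,\qquad d=\lceil1000\,\ell/\log\ell\rceil.$$

Let $\mathcal K$ consist of $n$ and those powers of two $k\le n$ for which $k\le W^5$, or $k\ge n/W$, or $k$ is a power of $W$. Then $|\mathcal K|=\mathcal O(\sqrt\ell)$. The **multiscale mask** is the union of three independently drawn parts:

1. *Full lines:* the first row and the first $\lceil\ell^{1.8}\rceil$ columns.
2. *Dense scales:* each scale $k\in\mathcal K$, sampled with $M$ draws.
3. *Sparse scales:* for each power $k\le n$ of $L$ and each row $i$, a set of $d$ independent uniform draws from $\{i\}\times[k]$.

The first two parts have $\mathcal O(n\ell^{1.8})$ cells. The third has $\mathcal O(n(\ell/\log\ell)^2)$.

**Proposition 7** (Exposure)**.** *With probability $1-o(1)$, the following holds for every target. Let $Z\subseteq G$ satisfy $0<|Z|\le n/25$ and contain at most half of $\beta_1,\dots,\beta_k$ for each $k\in\mathcal K$. Then some cell of the multiscale mask exposes $Z$.*

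*Proof sketch.* At a scale $k\ge L|Z|$, a draw in a row of $Z$ fails to expose it with probability $\mathcal O(1/L)$. A direct union bound fails, because each column label costs $\log n$ bits. However, the dense scales force an unexposed $Z$ to be nearly invariant under many translations. Each column label can then be replaced by a proxy costing $\mathcal O(\sqrt{\log n})$ bits (Appendix C).

**Theorem 8** (Universal exact recovery)**.** *The multiscale mask has*

$$\boxed{\mathcal O\big(n(\log n/\log\log n)^2\big)}$$

*cells. With probability $1-o(1)$ it is universal, and the closure decoder recovers every target from it.*

*Proof.* Consecutive members $h<k$ of $\mathcal K$ satisfy $k\le2h^2$. Apply Lemma 4 with $\varepsilon=1/200$ and take a union bound over targets and scales. With probability $1-o(1)$, every scale in $\mathcal K$ is $\varepsilon$-known for every target. Assume this and the conclusion of Proposition 7.

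Fix a target. Since $n\in\mathcal K$, Lemma 6 supplies a set $Z$. If $b\in Z$, every known cell $(a,b)$ has $a\in Z$ or $ab\in Z$, so column $b$ has at most $2n/25$ known cells. Hence $Z$ contains at most half of $\beta_1,\dots,\beta_k$ for each $k\in\mathcal K$.

Observed cells are known, so none exposes $Z$. Proposition 7 gives $Z=\emptyset$. All cells are therefore known, and Lemma 2 applies. □

### 4.5 A matching lower bound

**Theorem 9** (Indistinguishable tables)**.** *There is an absolute constant $c>0$ with the following property. Let $G$ be an abelian group of sufficiently large order $n=2^r$, and let $|S|\le c\,n(\log n/\log\log n)^2$. Then two different group laws on $[n]$, both isomorphic to $G$, agree on $S$.*

*Proof sketch.* Rank the indices by how often they are observed. Some polylogarithmic range of ranks receives few observations. We label the indices above that range by a subgroup, and hide a union of its cosets from every observed cell. Shifting the hidden cosets by an involution changes the table only outside $S$ (Appendix D).

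No decoder can recover both tables. For $n=2^r$, the smallest universal mask therefore has $\Theta(n(\log n/\log\log n)^2)$ cells. Up to a constant factor, HyperCube needs no more cells for all group isotopes than an unrestricted decoder needs for relabeled modular addition.

## 5 CONCLUSION

A single mask of nearly linear size recovers every group table of a given order. A few dense scales determine almost all entries. The remaining cost comes from small unions of cosets, which can hide at any of about $\log n/\log\log n$ scales and take about $n\log n/\log\log n$ cells per scale to expose.

**Open questions.** *Other orders:* how does the optimal size vary with the divisors of $n$, between primes and powers of two? *Explicit masks:* our construction is random and its constants are large. *Optimization:* the results concern global minimizers and the closure decoder, and do not show that gradient training succeeds on these masks.

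## A PROOF OF THE SQUARING LEMMA

We treat the strip $[n]\times[k]$. The other strip follows by transposing the table, which replaces $G$ by its opposite group and transposes the closure.

### A.1 Large classes

All sets in this subsection are defined from the closure before the new draws. Let $N_L$ consist of the $x$ for which $(\alpha_i,x)$ is known for at least $3h/4$ indices $i\le h$. Define $N_R$ in the same way using the cells $(x,\beta_j)$ with $j\le h$. Each set omits at most $4\varepsilon n$ elements.

If $x,xb\in N_L$, then $x\approx_{\alpha_i}e\approx_{\alpha_i}xb$ for at least $h/2$ indices $i$. For each of them, (4) gives $x\sim_b\alpha_ix$. This and the transposed argument show:

- If $x,xb\in N_L$, the $\sim_b$-class of $x$ has at least $h/2$ elements.
- If $x,gx\in N_R$, the $\approx_g$-class of $x$ has at least $h/2$ elements.

Put $V_b=\{x:x,xb\in N_R\}$, so that $|G\setminus V_b|\le8\varepsilon n$. Let $E_b$ consist of the $x\in V_b$ whose $\sim_b$-class contains at least $h/4$ elements of $V_b$.

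An element of $V_b\setminus E_b$ lies either in a class smaller than $h/2$, or in a class with more elements outside $V_b$ than inside. Each possibility accounts for at most $8\varepsilon n$ elements. Hence

$$|G\setminus E_b|\le24\varepsilon n<n/4. \tag{A.1}$$

### A.2 Counting useful draws

Reveal the draws one at a time, and let $R_b$ be the current $\sim_b$-class of $e$. A draw $(a,b)$ is *useful* if $a\notin R_b$ and either (i) $a\in E_b$ or (ii) $|R_b|\ge n/2$.

Suppose $a\notin R_b$. For each $a'\in R_b$, adding $(a,b)$ makes $a\sim_b a'$ true for the first time. By (4), it merges the $\approx_g$-classes of $a$ and $ab$, where $g=a'a^{-1}$. Different $a'$ give different $g$. The relations $\approx_g$ have at most $n^2$ classes in total, so there are at most $2n$ useful draws of kind (ii).

For kind (i), let $\Phi$ be the sum over $g$ of the number of $\approx_g$-classes containing some $x$ with $x,gx\in N_R$. Initially $\Phi\le2n^2/h$, and $\Phi$ never increases. When $a,a'\in V_b$, both merged classes are counted by $\Phi$. A draw of kind (i) therefore lowers $\Phi$ by at least $|R_b\cap V_b|$.

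Such a draw also adds the whole initial class of $a$ to $R_b$, which raises $|R_b\cap V_b|$ by at least $h/4$. If column $b$ receives $m_b$ draws of kind (i), then

$$\sum_b\frac h4\binom{m_b}2\le\frac{2n^2}h.$$

By Cauchy–Schwarz, $\sum_bm_b\le k+4n\sqrt k/h<7n$. So every sequence contains at most $9n$ useful draws.

### A.3 The probability bound

At least half of the unknown cells in each column are useful. This is immediate if $|R_b|\ge n/2$, and follows from (A.1) otherwise.

Call a draw a success if it is useful, or if the strip already has at most $\varepsilon nk$ unknown cells. Each draw succeeds with conditional probability at least $\varepsilon/2$. If the conclusion fails, there were at most $9n\le\varepsilon M/4$ successes. By stochastic domination and Chernoff's bound, this has probability at most $\exp(-\varepsilon M/16)$. □

## B PROOF OF THE EXCEPTIONAL-SET LEMMA

Call $x$ *sound* if $x\approx_g y$ for more than $3n^2/4$ pairs $(g,y)$. Let $Z$ be the set of unsound elements. The identity is sound by hypothesis.

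The parallelogram in (4) belongs to $\mathcal P$ whenever $(x,b)$ and $(gx,b)$ are known. So at most $n^3/100$ parallelograms are missing, which gives $|Z|\le n/25$.

**Every parallelogram with four sound corners belongs to $\mathcal P$.** Let $x$ and $xb$ be sound. More than half of the pairs $(g,y)$ satisfy $x\approx_gy\approx_gxb$. Thus $x\approx_gxb$ for more than half of all $g$, and the $\sim_b$-class of $x$ has more than $n/2$ elements. There is only one such class, which proves the claim. In particular, all cells are known if $Z=\emptyset$.

**If a member of $\mathcal P$ has three sound corners, the fourth is sound.** The closure is invariant under swapping rows and under swapping columns. We may therefore write the array as $\left(\begin{smallmatrix}x&xb_0\\g_0x&g_0xb_0\end{smallmatrix}\right)$, with all corners sound except possibly $x$.

Take $(g,y)$ such that $gx$, $gxb_0$, $y$ and $gy$ are sound. By the first claim, $x\sim_{b_0}g_0x\sim_{b_0}gx$, and so $x\approx_gxb_0$. The first claim also gives $xb_0\approx_gy$. These pairs $(g,y)$ form a fraction at least $1-4/25>3/4$ of all pairs, so $x$ is sound.

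Applying the second claim to $\left(\begin{smallmatrix}e&b\\a&ab\end{smallmatrix}\right)$ shows that no known cell exposes $Z$. □

## C PROOF OF THE EXPOSURE PROPOSITION

Each union bound below runs over all sets that can be specified by the listed data and that satisfy the stated size bound. These families do not depend on the mask. The resulting events therefore hold for all targets and all $Z$ simultaneously.

**Lemma C.1** (Hitting sets with short descriptions)**.** *For each $k\in\mathcal K$ and each integer $w\in[\ell^{1.8}/2,n]$, fix a family of $\exp(\mathcal O(\ell^3+w\ell))$ subsets of $[n]\times[k]$, each of size at least $wk/5$. With probability $1-o(1)$, the mask meets all of them.*

*Proof.* A given set is missed with probability at most $\exp(-w\ell^{1.3}/5)$, and $\ell^3+w\ell=o(w\ell^{1.3})$. Sum over the sets, over $k$ and over $w$. □

Suppose that $Z$ satisfies the hypotheses of Proposition 7 and is not exposed. Write $z=|Z|$ and $I=\{i:\alpha_i\in Z\}$. For any $a\in Z$, each full column $j$ has $\beta_j\in Z$ or $a\beta_j\in Z$. Hence $z\ge\ell^{1.8}/2$.

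### C.1 Very small and very large sets

Suppose $z\le W^4$ or $z\ge n/W$. The power of two $k\in[4z,8z)$ belongs to $\mathcal K$. At least $z(k-2z)\ge zk/2$ cells of $I\times[k]$ expose $Z$.

This set of cells is specified by $G$, the $z$ pairs $(i,\alpha_i)$ with $i\in I$, and $\beta_1,\dots,\beta_k$. Lemma C.1 with $w=z$ gives a contradiction. From now on, $W^4<z<n/W$.

### C.2 An unexposed set is nearly invariant

Choose the power $h$ of $W$ with $z/W^2<h\le z/W$. Put $P=\{\beta_1,\dots,\beta_h\}\setminus Z$. Since $h\in\mathcal K$, we have $|P|\ge h/2$. We claim that there is a set $Y\subseteq G$ with

$$|Y|<z/W,\qquad |yP\cap Z|\ge0.4|P|\quad\text{for all }y\in Z\setminus Y. \tag{C.1}$$

Form $X\subseteq Z$ by keeping each element independently with probability $\rho=1000\ell/|P|<1$. For each $y\in G$, Chernoff's bound shows that $|yP\cap X|$ differs from $\rho|yP\cap Z|$ by more than $100\ell$ with probability at most $2n^{-3}$. By Markov's inequality, $|X|\le2\rho z$ with probability at least $1/2$. Fix an $X$ with no such deviation and with

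$$|X|\le4000\,\ell W^2\le z/W.$$

Define

$$\widetilde Z=\{y:|yP\cap X|\ge500\ell\},\qquad Y=Z\,\triangle\,\widetilde Z.$$

Then $|yP\cap Z|\ge0.4|P|$ on $\widetilde Z$, and $|yP\cap Z|\le0.6|P|$ off $\widetilde Z$. This proves the second part of (C.1).

Because $P$ avoids $Z$, these inequalities also show that each $y\in Y$ has at least $0.4|P|\ge h/5$ exposing cells $(y,b)$ with $b\in P$. Suppose $w=|Y|\ge z/W$. The set of these cells is specified by

- the group $G$, the labels $\beta_1,\dots,\beta_h$ and the subset $P$;
- the sample $X$;
- the $w$ pairs $(i,\alpha_i)$ with $\alpha_i\in Y$.

Indeed, these data determine $\widetilde Z$ and $Y$, and hence $Z=\widetilde Z\triangle Y$. Since $h,|X|\le w$, there are $\exp(\mathcal O(\ell^3+w\ell))$ choices. By Lemma C.1, one of the exposing cells is observed. This contradiction proves (C.1).

### C.3 Replacing column labels by proxies

Choose the power $k$ of $L$ with $Lz\le k<L^2z$, and note that $k\le n$. Consider the $zd$ draws of sparse scale $k$ in the rows $I$, counted with multiplicity. Each such draw $(i,j)$ has $\beta_j\in Z$ or $\alpha_i\beta_j\in Z$.

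For $x\in G$, put $I(x)=\{i\in I:\alpha_ix\in Z\}$. Call $x$ *popular* if $|I(x)|\ge z/W$. Since $\sum_x|I(x)|=z^2$, at most $zW$ elements are popular.

With the mask held fixed, give the elements of $G$ independent uniform priorities in $[0,1]$. Let $x_j$ be the element of $\beta_jP$ with least priority, so that $x_j$ is uniform on $\beta_jP$. Call a draw $(i,j)$ *captured* if $\beta_j\in Z$, or $\alpha_i\beta_j\in Y$, or $i\in I(x_j)$. We record three events.

1. By (C.1), each draw is captured with probability at least $0.4$. So at least $zd/5$ draws are captured with probability at least $1/4$.
2. We have $\mathbb E\sum_{j\le k}|I(x_j)|=|P|^{-1}\sum_{b\in P}\sum_{j\le k}|I(\beta_jb)|\le z^2$. So the sum is at most $10z^2$ with probability at least $0.9$.
3. With probability at least $1-1/n$, every $x_j$ has priority at most $2\ell/|P|$. The expected number of popular elements with such a priority is at most $4\ell W^3$. So, with probability $1-o(1)$, the $x_j$ take at most $W^4$ distinct popular values.

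Fix priorities for which all three events hold, and define two subsets of $I\times[k]$:

$$\mathcal U=\{(i,j):\beta_j\in Z,\ \text{or } x_j\text{ is popular and }i\in I(x_j)\},$$

$$\mathcal V=\{(i,j):\alpha_i\beta_j\in Y,\ \text{or } x_j\text{ is unpopular and }i\in I(x_j)\}.$$

Their densities in $I\times[k]$ are at most $11/L$ and $2/W$, respectively. Together they contain all captured draws, so one of them contains at least $zd/10$ draws.

### C.4 The final union bound

Fix $I$ and a subset of $I\times[k]$ of density at most $\sigma$. The number of draws in that subset is a sum of independent indicators with mean at most $\sigma zd$. By Chernoff's bound, it reaches $zd/10$ with probability at most $(30\sigma)^{zd/10}$.

The pair $(I,\mathcal U)$ is specified by $G$, the pairs $(i,\alpha_i)$ with $i\in I$, a list of $W^4$ group elements, and one of $W^4+2$ options for each column. The options are all of $I$, the empty set, and $I(x)$ for a listed $x$. We have $z>W^4$ and $k\log(W^4+2)=\mathcal O(z\ell^{0.7})$, so the number of choices is at most

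$$\exp(\mathcal O(\ell^3))\,n^{2z+W^4}(W^4+2)^k\le\exp(4z\ell).$$

For each choice, the probability is at most $(330/L)^{zd/10}\le L^{-zd/20}\le\exp(-5z\ell)$.

The pair $(I,\mathcal V)$ is specified by $G$, the same pairs $(i,\alpha_i)$, the set $Y$, and all $\beta_j,x_j$ with $j\le k$. There are $\exp(\mathcal O(k\ell))=\exp(\mathcal O(z\ell^{1.2}))$ choices. For each, the probability is at most

$$(60/W)^{zd/10}=\exp\big(-\Omega(z\ell^{1.5}/\log\ell)\big).$$

Summing over $z$ shows that, with probability $1-o(1)$, no set of either kind contains $zd/10$ draws. This contradicts Appendix C.3 and proves Proposition 7. □

## D PROOF OF THE LOWER BOUND

Write $G$ additively. Form a simple graph on $[n]$ by joining $i\ne j$ when $(i,j)$ or $(j,i)$ lies in $S$. Let $q$ be the power of two in $[\ell^2,2\ell^2)$, and put $m=2q+1$.

The degrees sum to at most $2|S|\le nq/100$, so at most $n/100$ vertices have degree above $q$. Rank the vertices by nonincreasing degree. The vertex of rank $t$ has degree at most $nq/(100t)$.

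### D.1 A sparsely observed scale

For $h=q^6,q^{12},\dots$ up to $n^{1/10}$, the rank intervals $(h/4,q^5h]$ are disjoint. There are $\Omega(\ell/\log\ell)$ of them. Put $\Delta=\lfloor\ell/(100\log\ell)\rfloor$. If $c$ is small enough, one interval has degree sum at most $n\Delta/100$. Fix its $h$.

Call a vertex *top*, *middle* or *bottom* according as its rank lies before, in or after this interval. Middle vertices have degree at most $nq/h$. Bottom vertices have degree at most $n/(q^4h)$.

At least $0.97n$ bottom vertices have degree at most $q$ and at most $\Delta$ middle neighbors. Call these vertices *eligible*. Split the middle vertices into at most $q^8$ blocks of size at most $h/q^3$. The *type* of an eligible vertex is the set of blocks in which it has a neighbor. There are at most $(q^8+1)^\Delta\le n^{0.17}$ types.

We can therefore form $N\ge n/(2h)$ disjoint classes, each consisting of $h$ eligible vertices of one type. Each class has at most $\Delta h/q^3$ middle neighbors.

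Choose $m$ distinct classes uniformly at random. The expected number of bottom vertices adjacent to at least two of them is at most

$$\binom m2\sum_{v\text{ bottom}}\Big(\frac{\deg v}N\Big)^2\le\frac{m^2}2\cdot\frac{4h^2}{n^2}\cdot\frac n{q^4h}\cdot nq\le\frac h4.$$

Fix classes $I_1,\dots,I_m$ meeting this bound, and let $I$ be their union.

Let $K$ consist of the top vertices, the middle neighbors of $I$, and the bottom vertices outside $I$ that are adjacent to at least two chosen classes. Then

$$|K|\le h/4+m\Delta h/q^3+h/4\le h.$$

Each neighbor of $I$ outside $I\cup K$ is a bottom vertex adjacent to exactly one class. Let $J_s$ be the set of those adjacent to $I_s$, so that $|J_s|\le qh$.

### D.2 The hidden cosets

Choose subgroups $H\le G_0\le G$ with $|H|=h$ and $[G:G_0]=2$. Choose $z_1,\dots,z_m\notin G_0$ such that the cosets $z_t-z_s+H$, for $s<t$, are distinct and differ from $H$. A greedy choice works, because each step excludes at most $m^3h<n/2$ elements. Put

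$$Z=\bigcup_{s=1}^m(z_s+H).$$

Split every coset of $H$ into two halves. Let $\Lambda_s$ be the union of the first halves of $z_t-z_s+H$ for $t>s$ and the second halves for $t<s$. The sets $\Lambda_s$ are pairwise disjoint subsets of $G_0\setminus H$. Each has size $qh$ and satisfies $z_s+H+\Lambda_s\subseteq Z$.

### D.3 The labeling

We construct a bijection $\alpha:[n]\to G$ in four steps.

1. Map $I_s$ onto $z_s+H$, map $K$ into $H$, and map $J_s$ into $\Lambda_s$.
2. Give the remaining middle vertices unused labels in $G_0$ whose pairwise differences avoid $Z-Z$. A greedy choice works, since $q^5h(mh)^2=o(n)$.
3. Fill the remaining labels of $G_0$, making sure to use every unlabeled vertex of degree above $q$. There is room, since the first two steps used $o(n)$ labels.
4. Match the remaining $n'=n/2-mh$ vertices to $G\setminus(G_0\cup Z)$. Here the label $x$ is forbidden for $v$ if $x+\alpha(v')\in Z$ for some neighbor $v'$ labeled in $G_0$.

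We check that the last matching exists. Each remaining vertex has degree at most $q$, so it has at most $qmh=o(n)$ forbidden labels.

Conversely, fix a label $x\notin G_0\cup Z$. The vertices $v'$ that can cause it to be forbidden have labels in $Z-x$, a set of size $mh$. This set avoids $H$, so it contains no label of a vertex in $K$. By step 2, it contains the label of at most one middle vertex. Hence $x$ is forbidden for at most

$$\frac{nq}h+mh\cdot\frac n{q^4h}=o(n)$$

vertices. The bipartite graph of permitted pairs has minimum degree above $n'/2$, so Hall's theorem gives a perfect matching.

### D.4 Two tables that agree on the mask

Let $f:G\to\mathbb Z_2$ be the indicator of $Z$. We claim that, for $(i,j)\in S$, the labels $x=\alpha(i)$ and $y=\alpha(j)$ satisfy

$$f(x)+f(y)+f(x+y)=0. \tag{D.1}$$

Up to symmetry, there are three cases.

- If $x,y\in G_0$, all three terms vanish.
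- If $x,y\notin G_0$, then $f(x+y)=0$. Also $f(x)=f(y)$, because all neighbors of $I$ outside $I$ have labels in $G_0$.
- Suppose $x\notin G_0$ and $y\in G_0$. If $i\in I_s$, then $j\in K\cup J_s$ and $x+y\in Z$. If $i\notin I$, step 4 gives $x+y\notin Z$.

Choose $u\in H$ of order two and put $\pi(x)=x+f(x)u$. Since $f$ is constant on cosets of $H$, the map $\pi$ is an involution. The operation

$$x\oplus y:=\pi\big(\pi(x)+\pi(y)\big)=x+y+\big(f(x)+f(y)+f(x+y)\big)u$$

is therefore a group law isomorphic to $G$. It differs from $+$, because $0<|Z|<n/2$ prevents $f$ from being a homomorphism. By (D.1), the pullbacks of $+$ and $\oplus$ through $\alpha$ agree on $S$. This proves Theorem 9. □
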